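# VERIFIED FEDERATED INFERENCE WHEN THE ADVERSARY CORRELATES THE VERDICTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A verifier lets federated inference of large language models (LLMs) survive a Byzantine majority. Its error rates, however, describe one output at a time, and the coalition that writes the wrong outputs can influence which of them pass together. We ask what can be guaranteed when the joint law of the verdicts is adversarial. We determine the minimax risk in closed form for every finite-valued verifier, every number of Byzantine models and every cost of abstention, and attain it with an explicit water-filling rule. The result is exact for perfect honest models. In large ensembles it remains asymptotically exact for fallible ones, outside explicit boundary cases, with competence and faulty coincidence entering through a single integer. When abstention costs as much as error and the number of honest models divides the ensemble size, a perfect equivalence oracle reduces risk by a factor of at most 2 and raises accuracy by a factor of at most 9/8. Both constants are sharp. In that setting, a second rule comes within a factor 2 of the optimal risk without knowing the number of Byzantine models.

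## 1 INTRODUCTION

A team that collects programs from several untrusted LLMs will usually run them all against one hidden test suite. Two wrong programs with the same bug pass or fail together, whereas two with complementary bugs may never pass together. Whoever writes the wrong programs therefore has a say in how the verdicts are correlated. This changes no individual pass rate, so measuring the verifier's false-accept rate does not reveal it.

Anonymous (2027) extended robust federated inference (Dhasade et al., 2026) to generation. Their rule, Verified Plurality with Abstention (VPA), returns the largest semantic class that passes a verifier and has at least $\tau$ members. With perfect honest models, $f$ Byzantine models and false-accept rate $\alpha$, its error is at most $\alpha\lfloor f/\tau\rfloor$. They assume independent verdicts across classes, although this union bound holds without independence. It leaves open our question: *what is the best guarantee that follows from the verifier's behaviour on one output at a time?*

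Other analyses of verifier-guided selection assume independent candidates (Iyengar, 2026) or give regret rates under a mean-squared reward error (Di et al., 2025). The closest work is on decisions under unknown correlation. De Oliveira et al. (2026) solve the case of two states, which covers our problem with two candidates. With two actions, they show that following the best single source is optimal; Arieli et al. (2025) obtain a related result for a randomly chosen source. For more states, the results we know characterise the value through a concavification (de Oliveira et al., 2026) or, for calibrated forecasts, a linear program (Guo et al., 2026). Verified inference has one state per candidate. Among $k$ candidates, a single score gives worst-case accuracy at most $2/k$, so the scores must be combined.

Our key observation is that the adversary does best by manufacturing ties. Each score determines how large a crowd of equally plausible candidates can surround a correct answer with that score. The minimax risk is the mean of a concave, piecewise-linear function of this crowd size, and the tangents of that function define the optimal aggregator.

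We make three contributions:

- We introduce Verified Water-Filling (VWF) and prove that it is exactly minimax, with a closed-form risk (Theorem 2.6 and Corollary 2.7).
- We find the limiting minimax risk with fallible honest models, coinciding mistakes and an incomplete equivalence oracle (Theorem 2.9).
- We quantify the value of the equivalence oracle and of knowing $f$ (Theorem 2.10).

## 2 PROPOSED APPROACH

### 2.1 Problem Statement

Each of $n$ models returns a response. Responses fall into semantic classes, one of which is correct; there may be arbitrarily many wrong classes. An unknown set of $f$ models is Byzantine and may respond after seeing the $h=n-f\ge1$ honest responses. An equivalence oracle produces a graph $G_E$ on the responses, and a verifier gives each response one score.

An aggregator sees only $G_E$ and the scores. It may randomise, and it either returns a response or abstains. Write $\delta_{\mathcal E}$ and $\delta_\perp$ for its error and abstention probabilities. Following Chow (1970), its *risk* is $\delta_{\mathcal E}+\lambda\delta_\perp$, where $\lambda\in(0,1]$. The *minimax risk* is the smallest risk that an aggregator can guarantee over all tasks, honest sets, attacks and oracles satisfying the stated assumptions.

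**Definition 2.1 (Graded Verifier).** A graded verifier is specified by two laws on a finite score set: $P$ for correct responses and $Q$ for wrong ones. We discard scores impossible under both laws, merge scores with equal ratio $P(s)/Q(s)$, and order scores by this ratio.

A pass/fail verifier with false-accept rate $\alpha$ and false-reject rate $\beta$, where $\alpha+\beta<1$, has $P(\text{pass})=1-\beta$ and $Q(\text{pass})=\alpha$.

**Definition 2.2 (Selection Game).** In the game $\mathcal G(N,r)$, with $1\le r<N$, the adversary picks a set $T\subset[N]$ of $r$ correct candidates and a joint law for the scores $S_1,\dots,S_N$. The score $S_i$ must be stochastically at least $P$ for $i\in T$, and stochastically at most $Q$ for $i\notin T$. The aggregator sees the scores and picks a candidate or abstains.

### 2.2 Verified Water-Filling

Fix $N$, $r$ and $\lambda$. Define the *crowd size* of a score and its truncated mean by

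$$Z(s)=r+(N-r)\frac{Q(s)}{P(s)}\in[r,\infty],\qquad J(z)=\mathbb E_P\min\{z,Z\}.$$

Let

$$\theta=\max\{1-\lambda,\ r/N\},\qquad a=\lfloor r/\theta\rfloor,\qquad \rho=r-a\theta,$$

so that $r\le a\le N$ and $0\le\rho<\theta$. Put $I(v)=v\,(J(r/v)-J(a))$. If $\rho>0$, let $t$ minimise $I$ over $\{\rho,\theta\}$. If $\rho=0$, let $t=\theta$, in which case $I(t)=0$. For $z\in[1,\infty]$ define

$$\kappa(z)=\begin{cases}\dfrac{r}{m(m+1)}&m\le z<m+1,\quad m=1,\dots,a-1,\\[4pt] t/a&a\le z<r/t,\\ 0&z\ge r/t,\end{cases}$$

$$L(z)=\int_r^z\kappa(v)\,dv,\qquad e(z)=\frac{L(z)-z\kappa(z)}{r},$$

with $\infty\cdot0=0$. Since $t/a\le r/a^2$, the function $\kappa$ is nonincreasing and $L$ is concave.

> **Algorithm 1: Water-filling for $\mathcal G(N,r)$**
>
> 1. Compute $e_i=e(Z(S_i))$. Relabel so that $e_1\le\dots\le e_N$, and set $e_{N+1}=\infty$.
> 2. Find the level $w_0$ with $\sum_i(w_0-e_i)_+=1$.
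> 3. Set $w=\min\{w_0,e_{a+1}\}$.
> 4. Return candidate $i$ with probability $y_i=(w-e_i)_+$. Abstain with the remaining probability.

The aggregator $\mathrm{VWF}_k$ takes the first member of each of the $k$ largest components of $G_E$, breaking ties by a fixed rule. It then runs Algorithm 1 with $(N,r)=(k,1)$. Missing candidates are replaced by dummies with the lowest score, and selecting a dummy means abstaining. For $k=1$ it returns the only candidate.

Step 2 is the sparsemax projection (Martins & Astudillo, 2016), a form that also arises in minimax classification (Farnia & Tse, 2016; Fathony et al., 2016). Our contribution lies in the penalties $e_i$, the cap in Step 3 and the matching attack.

### 2.3 Theoretical Analysis

The first two assumptions hold throughout.

**Assumption 2.3 (Marginal Verifier).** Conditionally on the responses, the correct class and $G_E$, each correct response scores stochastically at least $P$ and each wrong one at most $Q$. The joint law is unrestricted.

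**Assumption 2.4 (Sound Equivalence).** Every edge of $G_E$ joins two responses in the same class.

**Assumption 2.5 (Competence, Coincidence and Completeness).** As in Anonymous (2027), there are $p,c\in(0,1]$ and $\gamma\in[0,1]$ such that:

1. Given the query, honest responses are independent, and each is correct with probability at least $p$.
2. Any $j$ honest responses, given that all are wrong, share a class with probability at most $\gamma^{j-1}$.
3. Given the query and responses, equivalent pairs are joined independently, each with probability at least $c$.

**Theorem 2.6 (Exact Risk).** *The minimax risk of $\mathcal G(N,r)$ is*

$$R_\lambda(N,r)=\mathbb E_PL(Z)=\underbrace{\sum_{m=r}^{a-1}\frac{r\,(J(m+1)-J(m))}{m(m+1)}}_{\text{ties worth guessing}}+\underbrace{\frac{I(t)}{a}}_{\text{forced abstention}},\tag{1}$$

*and Algorithm 1 attains it.*

Set $R_\lambda(1,1)=0$. Let $\psi$ be the piecewise-linear interpolation of $1/z$ at the positive integers. For $\lambda=1$ we have $a=N$, so (1) becomes

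$$R_1(N,r)=1-r\,\mathbb E_P\,\psi(\min\{Z,N\}).\tag{2}$$

**Corollary 2.7 (Worst-case Adversary).** *Let $p=c=1$ and $k=\lfloor n/h\rfloor$. The minimax risk of federated inference is $R_\lambda(k,1)$, and $\mathrm{VWF}_k$ attains it. For $k\ge2$:*

1. *If $\lambda<1/2$, then*
$$R_\lambda(k,1)=\min_{v\in\{\lambda,1-\lambda\}}\sum_s\min\{(1-v)P(s),\ v(k-1)Q(s)\},$$
*and VWF answers precisely when a unique candidate has $Z<1/t$.*
2. *For a pass/fail verifier, put $A=(k-1)\alpha$. If $\lambda<1/2$, then*
$$R_\lambda(k,1)=\min\{\lambda,\ (1-\lambda)\min(\beta,A)+\lambda\max(\beta,A)\}.$$
*If $\beta=0$, then $R_1(k,1)=1-\psi(1+A)$.*

*Remark 2.8.* With $\tau=h$, the error bound for VPA is $A$, which is vacuous once $A\ge1$. For $\beta=0$ and $\lambda=1$, the optimal risk is $A/2$ when $A\le1$ and never exceeds $A/(1+A)$.

**Theorem 2.9 (Fallible Honest Models).** *Fix $P,Q,\lambda,p,\gamma,c$, let Assumption 2.5 hold, and let $h\to\infty$ with $f/h\to\eta\in(0,\infty)$. Put $u=1-p$ and*

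$$\zeta=\min\Big\{\frac{\eta+u}{p},\ \frac{\eta}{(p-u\gamma)_+}\Big\},\qquad k=1+\lfloor\zeta\rfloor,$$

*where $\eta/0=\infty$. The worst-case risk of $\mathrm{VWF}_k$ is at most $R_\lambda(k,1)+o(1)$. If $\zeta$ is not an integer, the minimax risk converges to $R_\lambda(k,1)$.*

Our last result uses a rule that needs no knowledge of $f$. Suppose some score has $P(s)Q(s)>0$, since otherwise the verifier is perfect. For $x\in(0,1)$ let

$$X_x(s)=\frac{xP(s)}{xP(s)+(1-x)Q(s)}.$$

Suppose component $j$ holds a fraction $x_j$ of the responses and its first member scores $S_j$. The *squared-posterior rule* returns that member with probability proportional to

$$W_j=x_j\,\frac{X_{x_j}(S_j)^2}{\mathbb E_Q[X_{x_j}^2]}.$$

If there is only one component, or all weights vanish, it returns any response.

**Theorem 2.10 (Value of the Oracle and of Knowing $f$).** *Let $\lambda=1$ and $k=\lfloor n/h\rfloor$.*

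1. No equivalence oracle. *If $p=1$, $f\ge1$ and the aggregator sees only the scores, the minimax risk is $R_1(n,h)$. When $h$ divides $n$,*
$$R_1(n,h)\le2R_1(k,1),\qquad 1-R_1(k,1)\le\tfrac98\,(1-R_1(n,h)).$$
*Neither constant can be improved.*
2. Unknown $f$. *Whenever some correct component has share $x<1$, the squared-posterior rule has conditional error at most $\mathbb E_P[1-X_x]$. For $p=c=1$ and every $f\ge h$, its risk is at most $4R_1(k,1)$, and at most $2R_1(k,1)$ when $h$ divides $n$.*
3. No exact adaptation. *For $n=4$, $p=c=1$, $\alpha=1/2$ and $\beta=0$, no aggregator is minimax for both $f=2$ and $f=3$.*

The bound $\mathbb E_P[1-X_x]$ has the form of the one-shot coding bound of Yassaee et al. (2013), who sample from the posterior and use independent competitors. Squaring the posterior removes the need for independence. The ratios $W_j/x_j$ are e-values, whose averages are valid under any dependence (Vovk & Wang, 2021).

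Appendix 6.1 proves these results from the lemmas in Appendix 6.2.

## 3 ANALYTICAL EVALUATION

### 3.1 Set up

We take $p=c=1$ and $n=kh+k-1$ with $h\ge k$. The adversary can then form $k-1$ wrong classes of size $h+1$. All figures are calculated from the formulas; we ran no LLM experiments.

### 3.2 Pass/Fail Verifiers

Let the wrong classes pass on events that overlap as little as possible. One of them then passes with probability $\min\{1,A\}$. Whenever this happens, VPA misses the correct answer for every $\tau$.

| $k$ | VPA, any $\tau$ (at least) | VWF (minimax) | Minimax without an oracle, $h\to\infty$ |
|---|---|---|---|
| 2 | 5 | 2.5 | 4.8 |
| 5 | 20 | 10 | 16.7 |
| 11 | 50 | 25 | 33.3 |
| 21 | 100 | 50 | 50 |
| 41 | 100 | 66.7 | 66.7 |

Table 1: Worst-case risk (%) for $\alpha=0.05$, $\beta=0$ and $\lambda=1$.

Cheap abstention can widen the gap. For $k=5$, $\alpha=0.05$, $\beta=0.02$ and $\lambda=1/4$, the minimax risk is $0.065$. If the correct class is rejected only when no wrong class passes, VPA has risk at least $0.205$ for every $\tau$.

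### 3.3 Graded Verifiers

Returning the best-scoring class is optimal for independent scores and equally likely candidates, but correlation can defeat it completely. Take $k=3$ and scores $1,\dots,M$, with $Q$ uniform and $P(s)=2s/(M(M+1))$. Under independence its accuracy tends to $1/2$ as $M\to\infty$.

Now, whenever the correct class scores $s<M$, give the score $s+1$ to one of the two wrong classes, chosen uniformly. Since $P(s)/2\le1/M$, the remaining mass can be assigned so that both wrong classes have law $Q$. The accuracy falls to at most $2/(M+1)$. By (2), VWF with $\lambda=1$ guarantees, against every coupling, an accuracy tending to

$$\int_0^{1/2}\frac{2v}{3}\,dv+\int_{1/2}^1 2v\Big(\frac23-\frac1{6v}\Big)dv=\frac5{12}.$$

## 4 DISCUSSION

**Importance of randomisation.** Both attacks in Section 3 win by the smallest possible margin: one extra vote, or one extra point of score. VWF uses votes only to form a shortlist, and it gives candidates with similar penalties similar probabilities. A narrow lead therefore earns the adversary little.

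**Limitations.** Our lower bounds range over all verifiers with the given marginals. A particular test suite may permit fewer couplings, and fresh tests for each candidate can restore independence. The rules need valid reference laws $P$ and $Q$, and those that use $G_E$ need a sound oracle. Theorem 2.9 gives only an upper bound at integer $\zeta$. We bound the cost of not knowing $f$ but do not determine it exactly. The squared-posterior rule can also err under an honest majority, where the minimax risk for $p=c=1$ is zero.

## 5 CONCLUSION

Per-output verifier statistics determine an exact limit on Byzantine-robust inference, and VWF attains it with $\lfloor n/h\rfloor$ verifier calls. In large ensembles, outside boundary cases, honest mistakes change only the length of the shortlist. Against a Byzantine majority, much of the guarantee survives the loss of either the equivalence oracle or the knowledge of $f$.

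## AI USE STATEMENT

This paper was written by an AI system. Its proofs have not been machine-checked.

## REFERENCES

Anonymous. Verifiable robust federated inference of LLMs. Submitted to ICLR, 2027.

I. Arieli, Y. Babichenko, I. Talgam-Cohen, and K. Zabarnyi. A random dictator is all you need. *American Economic Journal: Microeconomics*, 2025.

C. K. Chow. On optimum recognition error and reject tradeoff. *IEEE Transactions on Information Theory*, 1970.

H. de Oliveira, Y. Ishii, and X. Lin. Robust aggregation of correlated information. arXiv:2106.00088, version of September 2026.

A. Dhasade, S. Farhadkhani, R. Guerraoui, N. Gupta, M. Jacovella, A.-M. Kermarrec, and R. Pinot. Robust federated inference. In *ICLR*, 2026.

Q. Di, K. Ji, X. Li, H. Zhao, and Q. Gu. Best-of-Majority: Minimax-optimal strategy for Pass@k inference scaling. arXiv:2510.03199, 2025.

F. Farnia and D. Tse. A minimax approach to supervised learning. In *NeurIPS*, 2016.

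R. Fathony, A. Liu, K. Asif, and B. Ziebart. Adversarial multiclass classification: A risk minimization perspective. In *NeurIPS*, 2016.

M. Feder and N. Merhav. Relations between entropy and error probability. *IEEE Transactions on Information Theory*, 1994.

X. Guo, Y. Li, and Y. Mu. Robust aggregation of calibrated forecasts. arXiv:2606.31020, 2026.

S. Iyengar. Sample, mix, or verify? Allocating test-time compute under imperfect verifiers. arXiv:2610.23255, 2026.

A. Martins and R. Astudillo. From softmax to sparsemax: A sparse model of attention and multi-label classification. In *ICML*, 2016.

V. Strassen. The existence of probability measures with given marginals. *Annals of Mathematical Statistics*, 1965.

V. Vovk and R. Wang. E-values: Calibration, combination and applications. *Annals of Statistics*, 2021.

M. H. Yassaee, M. R. Aref, and A. Gohari. A technique for deriving one-shot achievability results in network information theory. In *ISIT*, 2013.

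## 6 APPENDIX

### 6.1 Theoretical Analysis

**Proof of Theorem 2.6.** We have $\mathbb E_PL(Z)=\int_r^\infty\kappa(z)P(Z>z)\,dz$ and $J'(z)=P(Z>z)$ almost everywhere. This gives the second equality in (1). Lemma 6.2 gives the lower bound.

For the upper bound, let

$$d(z)=r\,(e(z)+\kappa(z))=L(z)-(z-r)\kappa(z)=\int_r^z(\kappa(v)-\kappa(z))\,dv.$$

On $[r,\infty]$, $d$ is nondecreasing and $\kappa$ is nonincreasing. Also, $Z$ decreases with the score. By Lemma 6.1 and the marginal constraints, the risk is at most

$$\mathbb E_P\,d(Z)+(N-r)\,\mathbb E_Q\,\kappa(Z).$$

If $P(s)>0$, then $(N-r)Q(s)=P(s)(Z(s)-r)$. If $P(s)=0$, then $\kappa(Z(s))=0$. The second term therefore equals $\mathbb E_P[(Z-r)\kappa(Z)]$, and the sum is $\mathbb E_PL(Z)$. □

**Proof of Corollary 2.7.** The correct class is a single component of size at least $h$, and at most $k$ components are that large. So the shortlist has exactly one correct candidate, which settles $k=1$. For $k\ge2$, dummies are admissible wrong candidates, and abstaining costs no more than returning one. Theorem 2.6 gives the upper bound.

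For the lower bound, split the models into $k$ blocks of size $h$, each giving its own answer. Any remaining models give a further wrong answer, with an independent score drawn from $Q$. Choose the honest block and the $k$ block scores by Lemma 6.2. The graph does not depend on which block is honest, so the average risk is at least $R_\lambda(k,1)$.

(1) If $\lambda<1/2$, then $\theta=1-\lambda$, $a=1$ and $\rho=\lambda$. Moreover,

$$I(v)=\mathbb E_P\min\{1-v,\ v(Z-1)\}=\sum_s\min\{(1-v)P(s),\ v(k-1)Q(s)\}.$$

The penalty is $-t$ when $Z<1/t$ and $1-t$ otherwise. These values differ by 1, which gives the stated rule.

(2) Each sum in part (1) is minimised by taking the $Q$-term on an upper set of scores. For a pass/fail verifier it therefore equals $\min\{1-v,\ v(k-1),\ (1-v)\beta+vA\}$. Minimising over $v$ gives the first formula. The second is (2) with $Z=1+A$. □

**Proof of Theorem 2.9.** The event in Lemma 6.3 is determined by the responses, the correct class and $G_E$. On that event, Theorem 2.6 applies conditionally (for $k=1$ the answer is simply correct). This gives the upper bound.

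For the lower bound, assume $m=k-1\ge1$. Since $m<\zeta$, we have $mp<\eta+\min\{u,mu\gamma\}$. Hence there is $q\ge0$ with

$$q\le\min\{u/m,\ u\gamma\},\qquad q<p,\qquad m(p-q)<\eta.$$

Choose the honest set uniformly and use a perfect equivalence oracle. Each honest model independently gives the correct answer with probability $p$, and each of $m$ decoy answers with probability $q$. Otherwise it gives a wrong answer that no other model gives. For $u>0$ and $j\ge2$, the conditional coincidence probability is $m(q/u)^j\le\gamma^{j-1}$, so Assumption 2.5 holds.

By the law of large numbers, with probability $1-o(1)$ the Byzantine models can fill every decoy class to exactly the size of the correct class. They do so in random order, and the unused ones give distinct wrong answers. The graph then consists of $k$ equal cliques and isolated vertices. By exchangeability of the models, the correct clique is uniform given the graph.

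Score the cliques using the conditional laws of Lemma 6.2, and the isolated vertices independently from $Q$. The average risk is at least $(1-o(1))R_\lambda(k,1)$. □

**Proof of Theorem 2.10.** In parts (1) and (2), write $Z=1+(k-1)Q/P$ and $\bar Z=\min\{Z,k\}$.

(1) Lemma 6.2 with $(N,r)=(n,h)$ gives the lower bound. For the upper bound, run Algorithm 1 on all $n$ responses.

Some Byzantine responses may be correct. In the analysis, replace their scores by the lowest score and count them as wrong. Since $e=d/r-\kappa$ is nondecreasing, this can only raise their penalties, hence the level $w=w_0$, hence the probability of each truly wrong response. The modified instance is admissible in $\mathcal G(n,h)$, so the risk is at most $R_1(n,h)$.

If $n=kh$, the crowd size in $\mathcal G(n,h)$ is $hZ$. By (2) and Lemma 6.4(i),

$$1-R_1(n,h)=\mathbb E_P[h\psi(h\bar Z)]\ge\mathbb E_P[1/\bar Z]\ge\tfrac89\,(1-R_1(k,1)).$$

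By Lemma 6.4(ii),

$$R_1(n,h)\le\mathbb E_P[1-1/\bar Z]\le\mathbb E_P\min\{1,Z-1\}\le2R_1(k,1).$$

For sharpness take $k=2$ and $\beta=0$. Then $R_1(2,1)=\alpha/2$, while $R_1(2h,h)\to\alpha/(1+\alpha)$ as $h\to\infty$. The ratio of risks tends to 2 as $\alpha\to0$. At $\alpha=1/2$, the ratio of accuracies tends to $9/8$.

(2) Let component $i$ be correct with share $x$. Put $X=X_x(S_i)$ and $\xi=\mathbb E_Q[X_x^2]/x$, so that $\xi W_i=X^2$. Let $D$ be $\xi$ times the total weight of the wrong components. Each of these has $\mathbb EW_j\le x_j$, so $\mathbb ED\le\xi(1-x)$.

Given the scores, the success probability is at least

$$\frac{X^2}{X^2+D}\ge2X-X^2-D$$

by the AM–GM inequality, reading $0/0$ as $0$. Since $2X-X^2$ increases with the score, the accuracy is at least

$$2\,\mathbb E_PX_x-\sum_sX_x(s)^2\,\frac{xP(s)+(1-x)Q(s)}{x}=\mathbb E_PX_x.$$

If $p=c=1$, the correct component has share $x\ge h/n$. For $x=1$ there is no error. Otherwise, since $f/h\ge k-1\ge1$,

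$$1-X_x\le\min\Big\{1,\frac{fQ}{hP}\Big\}\le\frac{f}{h(k-1)}\min\{1,Z-1\}.$$

By Lemma 6.4(ii), the risk is at most $\frac{2f}{h(k-1)}R_1(k,1)$. This factor is below $2k/(k-1)\le4$, and it equals 2 when $h$ divides $n$.

(3) The minimax accuracies are $\psi(3/2)=3/4$ for $f=2$ and $\psi(5/2)=5/12$ for $f=3$. Consider three classes of sizes $2,1,1$. Any one of them could be the honest set, with $f=2,3,3$ respectively. Under the coupling of Lemma 6.2 for $\mathcal G(3,1)$, the three accuracies sum to at most $3\psi(2)=3/2$. Simultaneous optimality would require at least $3/4+2\cdot5/12=19/12$. □

### 6.2 Proof of Supporting Lemmas

**Lemma 6.1 (Pointwise Loss).** *Write $\kappa_i=\kappa(Z(S_i))$ and $B=\sum_{i=1}^N\kappa_i$. For every score vector and every correct set $T$ of size $r$, the expected loss of Algorithm 1 is at most $\sum_{i\in T}e_i+B$.*

*Proof.* Let $\sigma=\sum_iy_i$. Either $\lambda=1-\theta$, or $a=N$ and $\sigma=1$. In both cases the loss is

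$$1-\theta+\theta\sigma-\sum_{i\in T}y_i\le1-\theta+\theta\sigma-rw+\sum_{i\in T}e_i.$$

It suffices to show that

$$1-\theta+\theta\sigma-rw\le B.\tag{3}$$

The concave function $L$ lies below its tangent at $Z(S_i)$, so

$$L(z)\le re_i+z\kappa_i\qquad\text{for all } i \text{ and } z\in[1,\infty).\tag{4}$$

Also, $L(m)=1-r/m$ for integers $1\le m\le a$.

*Case (1): $w=w_0$.* Here $\sigma=1$, and the number $m$ of indices with $e_i<w$ satisfies $1\le m\le a$. Their penalties sum to $mw-1$. Summing (4) at $z=m$ over these indices gives

$$m-r\le r(mw-1)+mB.$$

Thus $1-rw\le B$, which is (3).

*Case (2): $w=e_{a+1}<w_0$.* Here $\sigma=aw-\sum_{i\le a}e_i$, so (3) reads

$$1-\theta\le\theta\sum_{i\le a}e_i+\rho\,e_{a+1}+B.\tag{5}$$

We have $L(r/\theta)=1-r/a+t\rho/(a\theta)$. Apply (4) at $z=r/\theta$, multiply by $\theta/r$ and sum over $i\le a$:

$$\frac{a\theta}{r}-\theta+\frac{t\rho}{r}\le\sum_{i\le a}(\theta e_i+\kappa_i).$$

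If $\rho>0$, then $L(r/\rho)=1-t$, and (4) at $z=r/\rho$ gives

$$\frac{\rho(1-t)}{r}\le\rho\,e_{a+1}+\kappa_{a+1}.$$

This inequality is trivial if $\rho=0$. Adding the last two displays and using $a\theta+\rho=r$ proves (5). □

The next proof uses the following form of Strassen's (1965) theorem. *If finitely supported real random variables $X,X'$ have equal means and $\mathbb E\min\{X',v\}\le\mathbb E\min\{X,v\}$ for all $v$, then they can be coupled so that $\mathbb E[X'\mid X]=X$.*

We generate the scores from a more informative latent signal, as in de Oliveira et al. (2026, Lemma 2). The extremal role of posteriors that are uniform on a subset is familiar from Feder & Merhav (1994).

**Lemma 6.2 (Least Favourable Coupling).** *There is a law of $(T,S_1,\dots,S_N)$ such that $T$ is a uniform $r$-subset and, given $T$, each $S_i$ has law $P$ if $i\in T$ and law $Q$ otherwise. Under this law every aggregator has risk at least $R_\lambda(N,r)$.*

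*Proof. Step 1: a latent posterior.* Set $g_{r-1}=1$ and $g_m=J(m+1)-J(m)$ for $r\le m<a$. Set $g_a=0$ if $\rho=0$. Otherwise set

$$g_a=\frac{I(t)}\rho=\min\Big\{\frac{J(r/\theta)-J(a)}{r/\theta-a},\ J(r/\rho)-J(a)\Big\}.\tag{6}$$

Since $J$ is concave, nondecreasing and 1-Lipschitz, $1=g_{r-1}\ge\dots\ge g_a\ge0$. Draw $\pi\in[0,1]^N$ as follows, with unspecified entries zero:

- With probability $g_{m-1}-g_m$, for $r\le m\le a$, its first $m$ entries equal $r/m$.
- With probability $g_a$, its first $a$ entries equal $\theta$ and the next equals $\rho$. This case requires $\rho>0$, which implies $a<N$.

The entries sum to $r$, so $\pi$ is a convex combination of indicator vectors of $r$-sets. Draw $T$ accordingly, with $\mathbb P(i\in T\mid\pi)=\pi_i$. Then apply one uniformly random permutation to both $\pi$ and $T$.

*Step 2: comparison with the verifier.* Let $\tilde J(z)=\mathbb E\sum_i\min\{z\pi_i/r,1\}$. A vector of the first kind contributes $\min\{z,m\}$. A vector of the second kind contributes $z$ for $z\le r/\theta$, contributes $a+1$ for $z\ge r/\rho$, and is linear in between.

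Thus $\tilde J(r)=r=J(r)$, and $\tilde J(m+1)-\tilde J(m)=g_m$ for $r\le m<a$. So $\tilde J=J$ at $r,\dots,a$. If $\rho>0$, then (6) gives

$$\tilde J(r/\theta)=J(a)+g_a(r/\theta-a)\le J(r/\theta),\qquad \tilde J(r/\rho)=J(a)+g_a\le J(r/\rho).$$

The function $\tilde J$ is linear between these points and constant after the last. Since $J$ is concave and nondecreasing, $\tilde J\le J$ on $[r,\infty)$.

Let $S$ have law $\mu=(rP+(N-r)Q)/N$, and put $X(s)=r/Z(s)=rP(s)/(N\mu(s))$. Both $X(S)$ and $\pi_1$ lie in $[0,1]$ and have mean $r/N$. For $0<v\le1$,

$$N\,\mathbb E\min\{\pi_1,v\}=v\tilde J(r/v)\le vJ(r/v)=N\,\mathbb E\min\{X(S),v\}.$$

The map $X$ is injective, so Strassen's theorem gives a coupling with $\mathbb E[\pi_1\mid S]=X(S)$.

*Step 3: the scores.* For each distinct value $v$ among the entries of $\pi$, draw one score from the law of $S$ given $\pi_1=v$, using fresh randomness. Give this score to every $i$ with $\pi_i=v$. Then $S_i$ has law $\mu$, and

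$$\mathbb P(i\in T,\ S_i=s)=X(s)\mu(s)=\tfrac rNP(s),\qquad \mathbb P(i\notin T,\ S_i=s)=\tfrac{N-r}NQ(s).$$

The construction is invariant under permutations. Hence $T$ is uniform, and the law of $S_i$ given $T$ depends only on whether $i\in T$. It is therefore $P$ or $Q$, as required.

*Step 4: the risk.* Given $\pi$ and the scores, candidate $i$ is correct with probability $\pi_i$. Since $\max_i\pi_i\ge\theta\ge1-\lambda$, every action, including abstention, has conditional loss at least $1-\max_i\pi_i$. Summation by parts shows that the mean of this quantity is

$$\sum_{m=r}^a(g_{m-1}-g_m)\Big(1-\frac rm\Big)+g_a(1-\theta)=\sum_{m=r}^{a-1}\frac{r\,g_m}{m(m+1)}+\frac{\rho\,g_a}{a},$$

which is (1). □

**Lemma 6.3 (Shortlist).** *In the setting of Theorem 2.9, exactly one of the $k$ largest components is correct with probability $1-o(1)$, uniformly over admissible instances.*

*Proof.* Since $k>\zeta$, we have $kp>\eta+\min\{u,ku\gamma\}$. Fix $\varepsilon\in(0,p)$ such that

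$$k(p-\varepsilon)>\eta+\varepsilon+\min\{u+\varepsilon,\ k(u\gamma+\varepsilon)\}.\tag{7}$$

Each of the following events has probability $1-o(1)$.

(i) *At least $(p-\varepsilon)h$ honest responses are correct.* This is Hoeffding's inequality, applied given the query.

(ii) *The correct responses form one component.* On (i), the probability that some two of them have no common neighbour is at most $n^2(1-c^2)^{(p-\varepsilon)h-2}$.

(iii) *Every wrong class has fewer than $b=\lceil(u\gamma+\varepsilon)h\rceil$ honest members.* Let $j=\lfloor\varepsilon h/2\rfloor$. A given set of $j$ honest responses lies in one wrong class with probability at most $u^j\gamma^{j-1}$. If (iii) fails, there are at least $\binom bj$ such sets. By Markov's inequality, this has probability at most

$$\frac{\binom hj u^j\gamma^{j-1}}{\binom bj}\le\frac{(u\gamma)^{j-1}}{(u\gamma+\varepsilon/2)^j}\longrightarrow0.$$

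On these events, suppose the correct component is not shortlisted. Then $k$ wrong components together contain at least $k(p-\varepsilon)h$ responses. By soundness, (i) and (iii), they contain at most $f+h\min\{u+\varepsilon,\ k(u\gamma+\varepsilon)\}$. For large $h$ this contradicts (7). □

**Lemma 6.4 (Interpolation).** *For $z\ge1$:*

*(i) $1\le z\psi(z)\le9/8$, and $z\psi(z)\to1$ as $z\to\infty$.*

*(ii) $1-\psi(\min\{z,k\})\ge\frac12\min\{1,z-1\}$ for every $k\ge2$.*

*Proof.* (i) Write $z=m+v$ with $m\ge1$ an integer and $v\in[0,1)$. Then

$$z\psi(z)=\frac{(m+v)(m+1-v)}{m(m+1)}=1+\frac{v(1-v)}{m(m+1)}.$$

(ii) The left side equals $(z-1)/2$ for $z\le2$ and is at least $1/2$ for $z\ge2$. □
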